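\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb, amsmath}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\expec}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\fR}{\mathfrak R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\osc}{osc}

\title{How Long Is the Turnpike? An Iterated Logarithm Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the physical probability, turnpike theorems compare a generic investor
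with a power investor on a fixed initial window of time. This paper finds how
far the window can be stretched. The main setting is an incomplete
discrete-time market with a constant positive safe rate, a finite Markov state,
smoothly distributed bounded returns, and interior nonzero isoelastic
portfolios. Suppose that isoelastic wealth grows, as it does for risk aversion
above one. Then the turnpike covers the whole horizon, outside a set of horizons
of density zero. There are no exceptional horizons if the ratio of marginal
utilities is $1+o((\log\log x)^{-1/2})$. This rate is sharp in every such market
with a single state: along a sequence of horizons, the ratio of terminal wealths
can have a lognormal limit at the threshold, and its logarithm can diverge
beyond it. In complete markets with risk aversion above one, this ratio always
tends to one. If isoelastic wealth decays instead, the turnpike can end at an
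explicit fraction of the horizon, and no earlier.
\end{abstract}

\keywords{Portfolio Choice, Turnpikes, Incomplete Markets, Myopic Probabilities,
Counterexamples}

\maketitle

\section{Introduction}

A turnpike theorem promises that a long-term investor behaves like an isoelastic
one. The promise concerns the start of the journey, but the investor is paid at
its end. This paper asks how long the promise lasts.

\citet{GKRX} consider a utility $U$ with $U'(x)/x^{p-1}\to1$ at high wealth.
They show that its optimal wealth and portfolio merge with those of the
isoelastic investor over the entire horizon $[0,T]$. This abstract turnpike
holds under myopic probabilities, which depend on $T$. Under the physical
probability they obtain the entire horizon for logarithmic utility, but only a
fixed window $[0,t]$ for $p\neq0$, a contrast that they point out in their
Remark~2.6. On long windows the two probabilities typically become singular, so
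that a theorem under one says nothing under the other.

We settle the length of the window in a class of discrete-time factor models with
smooth, bounded returns (Assumptions~\ref{ass:market} and~\ref{ass:interior}).
These markets are incomplete, and they allow for dependent returns and hedging
demands. There are three findings.

First, the turnpike is much longer than a fixed window. If isoelastic wealth has
a positive growth rate, it covers $[0,\theta T]$ for every $\theta<1$, and it
covers $[0,T]$ for all horizons outside a set of density zero. If the growth
rate is negative, the turnpike holds for all utilities before an explicit
fraction of the horizon, and fails for some utility after it.

Second, the exceptional horizons do occur, and an iterated logarithm governs
them. With a positive growth rate, they are absent if
\begin{equation}\label{eq:loglog}
\frac{U'(x)}{x^{p-1}}=1+o\Big(\frac1{\sqrt{\log\log x}}\Big),\qquad x\to\infty .
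\end{equation}
In every model of the class with a single state and a positive growth rate, no
weaker bound suffices. There, along a sequence of horizons, the logarithm of the
ratio of terminal wealths can diverge in physical probability. This happens even
though the ratio tends to one under the myopic probabilities, and even though
both investors end up arbitrarily rich, where their preferences agree.

Third, completeness matters on the whole horizon. In a complete market with
$p<0$, the ratio of terminal wealths tends to one for every utility. Still,
portfolios can fail to merge on $[0,T]$ when \eqref{eq:loglog} is dropped, even
in the Black--Scholes model. Hence the classic and explicit turnpikes of
\citet{GKRX} do not extend to the whole horizon.

The threshold has a simple origin. An error of size $\eps$ in preferences moves
the optimal portfolio by at most a multiple of $\eps/\sqrt n$ when $n$ periods
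remain. Under the myopic probability these moves are the increments of a bounded
near-martingale, so their squares have a bounded expected sum. Under the
physical probability wealth drifts at a different speed, and it can meet a fresh
oscillation of the utility at every scale. The squares then add up to
$\eps^2\log T$, and $\log T$ is the iterated logarithm of terminal wealth.

Turnpikes for the initial portfolio, in discrete time with independent returns,
are due to \citet{Mossin}, \citet{Leland}, \citet{Ross}, \citet{Hakansson} and
\citet{HR}. Continuous-time versions appear in \citet{CH} and \citet{HZ}, and
\citet{BZ} give rates in the Black--Scholes model. \citet{RX} extend the
fixed-window theorems of \citet{GKRX} to matrix-valued factors. Besides the
abstract turnpike, three works look at the whole horizon. In complete markets,
\citet{DRB} prove that the difference of the optimal payoffs has a vanishing
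price, and \citet[Theorem~2.13]{Yam} gives a rate for this price. In general
markets, \citet{GMX} show that the isoelastic portfolio has an asymptotically
optimal certainty equivalent, if the investor is not too risk averse at low
wealth. These statements weight scenarios by prices or by utility. We know of no
earlier result on growing windows under the physical probability for $p\ne0$ in
incomplete markets.

Some tools are borrowed. The decay estimates follow the usual small-data argument
for nonlinear parabolic equations, as in \citet{BKL}. We also use the averaging of
scores behind the inequality of \citet{Stam}, and the martingale decomposition of
\citet{Gordin}. The convergence of wealth in complete markets is an adaptation of
the argument of \citet{DRB}.

Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the
turnpike on long windows, through an expansion of the wealth ratio along physical
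paths. Section~\ref{sec:lower} builds the oscillating utilities that give the
lower bounds. The positive results for incomplete markets are proved in discrete
time only, and we make no such claim for diffusions.

\section{Main Results}\label{sec:main}

\subsection{Turnpikes on Growing Windows}

Fix $0\ne p<1$. The word \emph{utility} always refers to a function that
satisfies the next assumption.

\begin{ass}\label{ass:utility}
$U:(0,\infty)\to\Real$ is continuously differentiable, strictly increasing and
strictly concave, with $U'(0+)=\infty$, and
$\fR(x):=U'(x)/x^{p-1}\to1$ as $x\to\infty$.
\end{ass}

Let $X^{0,T}$ and $X^{1,T}$ be the nonnegative wealth processes with unit initial
capital that maximize $\expec[X_T^p/p]$ and $\expec[U(X_T)]$. Set
\[
r^T:=X^{1,T}/X^{0,T},\qquad \Pi^T:=\int_0^\cdot dr^T_u/r^T_{u-}.
\]
The bracket $[\Pi^T,\Pi^T]$ measures the accumulated distance between the two
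portfolios. In discrete time, $[\Pi^T,\Pi^T]_t=\sum_{u<t}(r^T_{u+1}/r^T_u-1)^2$.

The abstract turnpike \citep[Theorem~2.5]{GKRX} assumes a semimartingale market
with no free lunch, finite value functions, and a safe asset between two positive
deterministic functions, the lower of which diverges. It states that
$\sup_{u\le T}|r^T_u-1|$ and $[\Pi^T,\Pi^T]_T$ tend to zero in
$\prob^T$-probability, where $d\prob^T/d\prob$ is proportional to
$(X^{0,T}_T)^p$. These assumptions hold in all the markets below. From now on,
convergence in probability refers to the physical probability $\prob$.

\begin{defn}
Given windows $t(T)\le T$, the \emph{turnpike holds on $[0,t(T)]$} if both
$\sup_{u\le t(T)}|r^T_u-1|$ and $[\Pi^T,\Pi^T]_{t(T)}$ tend to zero in
probability as $T\to\infty$.
\end{defn}

\subsection{A Long Turnpike for Factor Models}

Time is discrete, and a state variable $Y$ takes values in a finite set $E$. Over
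the period $[t,t+1]$, the safe asset has gross return $e^\rho$, and $d$ risky
assets have gross returns $e^\rho(1+\xi^i_{t+1})$. The filtration is generated by
$(\xi,Y)$, and $Y_0$ is deterministic.

\begin{ass}\label{ass:market}
The safe rate $\rho$ is a positive constant. Given $\F_t$, the pair
$(\xi_{t+1},Y_{t+1})$ has density $f(Y_t;x,y')$ on $\Real^d\times E$. Each
$f(y;\cdot,y')$ belongs to $C_c^\infty((-1,\infty)^d)$ and is not identically
zero. For each $y$, the origin is interior to the convex hull of the support of
$\xi_1$ given $Y_0=y$.
\end{ass}

Write $\expec_y$ for expectation given $Y_0=y$. A portfolio $\pi$ earns the log
return
\[
G(\pi,\xi):=\rho+\log(1+\pi\cdot\xi).
\]
In state $y$ it must lie in the compact convex set $\cA(y)$ on which
$1+\pi\cdot\xi_1\ge0$ almost surely. With $n$ periods left, the value functions
are given by $u_0=U$ and
\begin{equation}\label{eq:bellman}
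u_{n+1}(x,y)=\max_{\pi\in\cA(y)}\expec_y\big[u_n(xe^{G(\pi,\xi_1)},Y_1)\big].
\end{equation}
They are concave in $x$, so the objective is concave in $\pi$. For the isoelastic
investor they equal $u^0_n(x,y)=e^{\ell_n(y)}x^p/p$, and the maximizer in
\eqref{eq:bellman} is a vector $\pi_n(y)$ that does not depend on $x$.

\begin{ass}\label{ass:interior}
For each $y$, the sequence $(\pi_n(y))_{n\ge0}$ stays in a compact subset of
$\operatorname{int}\cA(y)\setminus\{0\}$.
\end{ass}

By Lemma~\ref{lem:longrun} below, $\pi_n$ converges to a long-run portfolio
$\hat\pi$. Let $g$ be the stationary mean, under $\prob$, of
$\hat G_t:=G(\hat\pi(Y_t),\xi_{t+1})$. This is the growth rate of isoelastic
wealth, and the same lemma shows that $g>0$ whenever $p<0$. Define
\[
\theta^*:=1\quad\text{if }g\ge0,\qquad
\theta^*:=\frac{\rho}{\rho-g}\quad\text{if }g<0 .
\]

\begin{thm}[Long Turnpike]\label{thm:long}
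Let Assumptions~\ref{ass:market} and~\ref{ass:interior} hold.
\begin{enumerate}
\item[a)] For every utility and every $\theta<\theta^*$, the turnpike holds on
$[0,\theta T]$.
\item[b)] If $g>0$, then for every utility the turnpike holds on $[0,T]$ as
$T\to\infty$ along a set of integers of density one.
\item[c)] If $g>0$ and the utility satisfies \eqref{eq:loglog}, the turnpike
holds on $[0,T]$.
\item[d)] If $g<0$ and $\theta^*<\theta\le1$, there is a utility, equal to
$x^p/p$ for $x\ge1$, for which $r^T_{\lfloor\theta T\rfloor}\to\infty$ in
probability.
\end{enumerate}
\end{thm}

\subsection{Lower Bounds}

The next theorem shows that parts a), b) and c) cannot be improved. It applies
when $E$ is a single point. Returns are then independent and identically
distributed, and the fixed-window turnpike is Corollary~2.7 of \citet{GKRX}. A
\emph{modulus} is a nonincreasing function $\omega:(0,\infty)\to(0,\infty)$ with
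$\omega(\infty)=0$. Set
\[
\|\omega\|_*:=\limsup_{x\to\infty}\ \omega(x)\sqrt{\log\log x}.
\]

\begin{thm}[Failure of the Turnpike]\label{thm:fail}
Let Assumptions~\ref{ass:market} and~\ref{ass:interior} hold, with $E$ a single
point and $g>0$. Let $\omega$ be a modulus. In each of the following cases there
are a utility and a sequence of horizons $T\to\infty$ with the stated properties.
\begin{enumerate}
\item[a)] If $\|\omega\|_*>0$: $|\fR-1|\le\omega$, the bracket $[\Pi^T,\Pi^T]_T$
converges in probability to a positive constant, and $\log r^T_T$ converges in
law to a normal variable with positive variance.
\item[b)] If $\|\omega\|_*=\infty$: $|\fR-1|\le\omega$, and both
$[\Pi^T,\Pi^T]_T$ and $|\log r^T_T|$ tend to infinity in probability.
\item[c)] If $t(T)\le T$ are integers with $\limsup t(T)/T=1$: both
$[\Pi^T,\Pi^T]_{t(T)}$ and $|\log r^T_{t(T)}|$ tend to infinity in probability.
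\end{enumerate}
These utilities are smooth, their relative risk aversion converges to $1-p$, and
both terminal wealths tend to infinity in probability along the sequence.
\end{thm}

The two theorems combine into exact criteria.

\begin{cor}
In the markets of Theorem~\ref{thm:fail}:
\begin{enumerate}
\item[i)] The turnpike holds on $[0,t(T)]$ for all utilities if and only if
$\limsup t(T)/T<1$.
\item[ii)] It holds on $[0,T]$ for all utilities with $|\fR-1|\le\omega$ if and
only if $\|\omega\|_*=0$.
\end{enumerate}
\end{cor}

In complete markets, wealths are better behaved than portfolios.

\begin{thm}[Complete Markets]\label{thm:complete}~
\begin{enumerate}
\item[a)] Let $p<0$. In a complete market that satisfies the assumptions of the
abstract turnpike, $r^T_T\to1$ in probability for every utility.
\item[b)] Consider a Black--Scholes market with safe rate $\rho>0$ and Sharpe
ratio $\varkappa\neq0$, in which
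$g:=\rho+\varkappa^2(1-2p)/(2(1-p)^2)>0$. For every utility,
$\sup_{u\le T}|r^T_u-1|\to0$ in probability. However, if $\|\omega\|_*>0$, there
is a utility with $|\fR-1|\le\omega$ for which $[\Pi^T,\Pi^T]_T$ does not tend to
zero in probability. If $\|\omega\|_*=\infty$, the bracket can be made to diverge
in probability along a sequence of horizons.
\end{enumerate}
\end{thm}

\begin{rem}
After adding an independent Ornstein--Uhlenbeck state that affects no
coefficient, the Black--Scholes market satisfies all the assumptions of
Theorems~2.19 and~2.20 in \citet{GKRX}. Its isoelastic portfolio is also the
long-run one. So neither theorem remains true with $t=T$.
\end{rem}

\subsection{Applications}

\begin{exa}
Take one risky asset, and let all the densities $f(y;\cdot,y')$ have the same
support. Suppose that each of them, once normalized, has a positive and interior
one-period isoelastic weight. The weight $\pi_n(y)$ maximizes a positive
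combination of the corresponding concave objectives. It therefore lies between
the smallest and the largest of these weights, and Assumption~\ref{ass:interior}
holds. This covers dependent returns that are correlated with the next state.

With a single state, a small positive mean $\mu$ and variance $s^2$, a Taylor
expansion gives $g-\rho\sim(\mu/s)^2(1-2p)/(2(1-p)^2)$. Thus $g<0$ occurs for
$p>1/2$ and small $\rho$.
\end{exa}

\begin{exa}
\citet{GKRX} study a target-date fund that maximizes a finite sum of isoelastic
utilities. They show that it initially acts for the least risk-averse
participant. After normalization, $\fR-1$ decays like a power, so
\eqref{eq:loglog} holds. Suppose that all risk aversions exceed one, and that
Assumptions~\ref{ass:market} and~\ref{ass:interior} hold for the smallest of
them. By Theorem~\ref{thm:long}~c), the fund then acts for that participant all
the way to the target date.
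\end{exa}

\section{Proof of the Long Turnpike}\label{sec:upper}

The proof has three steps:
\begin{enumerate}
\item[i)] Write the Bellman equation as a smooth perturbation of a linear one.
\item[ii)] Reduce its solution to the first two derivatives of one scalar
function.
\item[iii)] Sum the resulting expansion of $\log r^T$ along physical paths.
\end{enumerate}
Assumptions~\ref{ass:market} and~\ref{ass:interior} are in force. The positive
constants $c,C$ may change from line to line, and never depend on $n$, $T$ or
$\eps$. The symbol $\|\cdot\|$ denotes the supremum norm, and $y_0$ is a fixed
state.

\subsection{The one-step maps}

\begin{lem}\label{lem:longrun}
There are $\ell$, $\Lambda$ and $\hat\pi$ such that $\pi_n\to\hat\pi$ and
$\ell_n(y')-\ell_{n+1}(y)\to\ell(y')-\ell(y)-\Lambda$, both exponentially fast.
The variable $D:=\exp(p\hat G_0+\ell(Y_1)-\ell(Y_0)-\Lambda)$ satisfies
$\expec_y[D]=1$. Let $\hat g$ be the stationary mean of $\hat G_t$ when each
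transition is reweighted by $D$. Then $\hat g\neq g$, and $g>\rho$ if $p<0$.
\end{lem}

\begin{proof}
Choose a compact convex subset of $\operatorname{int}\cA(y)$ that contains all
the $\pi_n(y)$. For $l\in\Real^E$, let $F(l)(y)$ be the maximum (if $p>0$) or the
minimum (if $p<0$) over this set of
$\log\expec_y[e^{pG(\pi,\xi_1)+l(Y_1)}]$. Then $\ell_{n+1}=F(\ell_n)$.

The weights $\expec_y[e^{pG}1_{\{Y_1=y'\}}]$ are bounded above and away from zero,
so $\osc F(l)\le C$ for all $l$. Let $l,\tilde l$ have oscillation at most $C$.
By the mean value theorem, $F(l)(y)-F(\tilde l)(y)$ lies between two averages of
$l-\tilde l$ whose weights are at least $c$. Hence $F$ is a contraction modulo
constants. So $\ell_n$ converges exponentially, modulo constants, to a solution
of $F(\ell)=\ell+\Lambda$. By strong concavity the optimizer is locally Lipschitz
in $l$, so $\pi_n$ converges exponentially too.

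The variable $D$ is not constant, because $\hat G_0$ has a density. The
stationary means of $\log D$ under the original and the reweighted transitions
are $pg-\Lambda$ and $p\hat g-\Lambda$. Jensen's inequality gives
$pg<\Lambda<p\hat g$. Finally, $\Lambda/p\ge\rho$ because the safe investment is
feasible. For $p<0$, it follows that $g>\Lambda/p\ge\rho$.
\end{proof}

Set $\pi_\infty=\hat\pi$. Choose closed balls of a common radius around the
points $\pi_n(y)$, $n\le\infty$, that stay in a compact subset of
$\operatorname{int}\cA(y)\setminus\{0\}$. Let $L>\max(1,\rho)$ be a strict bound
for $|G|$ on these balls. For $h\in C([-L,L]\times E)$, define
\[
J_{n,y}(\pi,h):=\expec_y\Big[\exp\Big(pG(\pi,\xi_1)+\ell_n(Y_1)-\ell_{n+1}(y)
+h\big(G(\pi,\xi_1),Y_1\big)\Big)\Big].
\]
For $n=\infty$, use the limit in Lemma~\ref{lem:longrun}. Since $\pi\ne0$, a
change of variable in one coordinate of $\xi_1$ shows that $(G(\pi,\xi_1),Y_1)$
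has a density that is jointly smooth in $\pi$ and in the value $s$ of $G$. Hence
$J_{n,y}$ is smooth in $(\pi,h)$, although $h$ is merely continuous.

At $h=0$, the function $J_{n,y}/p$ is uniformly strongly concave on the ball,
with maximizer $\pi_n(y)$. For $\|h\|$ small it therefore has a unique maximizer
$\Gamma_{n,y}(h)$ in the ball, which is interior. Put
$H_{n,y}(h):=\log J_{n,y}(\Gamma_{n,y}(h),h)$. The implicit function and envelope
theorems give the following properties, on a neighborhood of $0$ that does not
depend on $n$.
\begin{enumerate}
\item[(H1)] $H_{n,y}$ and $\Gamma_{n,y}$ are smooth, with derivatives bounded
uniformly in $n$. They and their first derivatives differ from their $n=\infty$
versions by $O(e^{-cn})$.
\item[(H2)] $H_{n,y}$ is monotone, $H_{n,y}(0)=0$ and $\Gamma_{n,y}(0)=\pi_n(y)$.
For constant $\alpha$, $H_{n,y}(h+\alpha)=H_{n,y}(h)+\alpha$ and
$\Gamma_{n,y}(h+\alpha)=\Gamma_{n,y}(h)$.
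\item[(H3)] $K_{n,y}:=DH_{n,y}(0)$ is a probability on $[-L,L]\times E$. It gives
mass at least $c$ to each state, and its densities are smooth, uniformly in $n$,
and supported in $(-L,L)$. For $n=\infty$ it is the law of $(\hat G_0,Y_1)$
reweighted by $D$.
\end{enumerate}

For a function $\phi$ on $\Real\times E$, let $\phi^z(s,y):=\phi(z+s,y)$ for
$|s|\le L$, and write
\[
(H_n\phi)(z,y):=H_{n,y}(\phi^z),\qquad (K_n\phi)(z,y):=K_{n,y}(\phi^z),\qquad
[\phi]:=\sup_z\osc\phi^z .
\]
The symbol $\partial$ denotes the derivative in $z$. It commutes with $K_n$.

\begin{lem}\label{lem:linear}
Let $K_{m,n}:=K_{n-1}\cdots K_m$ and $k=n-m$. For bounded continuous $\phi$,
\[
\|\partial K_{m,n}\phi\|\le Ck^{-1/2}\|\phi\|\quad(k\ge1),\qquad
[K_{m,n}\phi]\le C(k+1)^{-1/2}\|\phi\|\quad(k\ge0).
\]
Consequently $[\partial^jK_{m,n}\phi]\le Ck^{-(j+1)/2}\|\phi\|$ for $j\le2$ and
$k\ge3$.
\end{lem}

\begin{proof}
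The value $K_{m,n}\phi(z,y)$ is the mean of $\phi$ at the end of a $k$-step walk.
Given the path of the state, the steps $s_1,\dots,s_k$ are independent, with
densities $q_i$ that are supported in $[-L,L]$ and bounded in $C^2$. Since
$q_i\ge0$, we have $(q_i')^2\le2\|q_i''\|q_i$. So the scores $(q_i'/q_i)(s_i)$ are
independent and centered, with variance at most $C$. For every $i$, the
derivative in $z$ of the conditional mean of $\phi$ equals the conditional mean
of $-\phi\cdot(q_i'/q_i)(s_i)$. Averaging over $i$ and applying the
Cauchy--Schwarz inequality gives the first bound.

Let $o_n$ be the largest oscillation in $y$ of $K_{m,n}\phi$ at fixed $z$. By
(H3), $o_{n+1}\le(1-c)o_n+C\|\partial K_{m,n}\phi\|$, which gives the second
bound. For the last one, split the product into $j+1$ blocks of comparable
length.
\end{proof}

\subsection{The reduced value function}

The next two lemmas concern a solution on the whole line of
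\begin{equation}\label{eq:recursion}
\phi_{n+1}=H_n\phi_n\quad(n\ge m),\qquad \phi_m\text{ continuous},\quad
\|\phi_m\|\le\eps ,
\end{equation}
where $\eps$ is below a small constant that depends only on the market and on
$p$. By (H2), $\|\phi_n\|\le\eps$ for all $n\ge m$. We write $k=n-m$.

\begin{lem}\label{lem:decay}
For $k\ge1$ the function $\phi_n$ is smooth in $z$, and
\begin{equation}\label{eq:decay}
[\partial^j\phi_n]\le C\eps k^{-(j+1)/2}\quad(j=0,1,2),\qquad
\|\partial^j\phi_n\|\le C\eps k^{-j/2}\quad(j=1,2).
\end{equation}
\end{lem}

\begin{proof}
The map $(\pi,z)\mapsto J_{n,y}(\pi,\phi_n^z)$ is a convolution with a smooth
kernel. It is smooth, and differs from $J_{n,y}(\pi,0)$ by $O(\eps)$ in $C^4$. By
the implicit function theorem, $\phi_{n+1}$ is smooth and its first three
derivatives are $O(\eps)$. This proves \eqref{eq:decay} for $k\le6$.

Let $N_n:=H_n\phi_n-K_n\phi_n$. By (H1) and (H2), $N_n(z,y)$ is a smooth function
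of $\phi_n^z$ that ignores additive constants and vanishes to second order at
zero. The chain rule gives
\[
\|\partial^jN_n\|\le C\sum_{i=0}^j[\partial^i\phi_n]\,[\partial^{j-i}\phi_n],
\qquad j=0,1,2 .
\]
Suppose that the first bound in \eqref{eq:decay} holds with constant $A$ up to
$k-1\ge6$. With $m'=m+\lceil k/2\rceil$,
\[
\phi_n=K_{m',n}\phi_{m'}+\sum_{i=m'}^{n-1}K_{i+1,n}N_i .
\]
Lemma~\ref{lem:linear} yields
\[
[\partial^j\phi_n]\le C\eps k^{-\frac{j+1}2}
+CA^2\eps^2k^{-\frac{j+2}2}\sum_{i=m'}^{n-1}(n-i)^{-\frac12}
\le C'(1+A^2\eps)\,\eps k^{-\frac{j+1}2},
\]
where $C'$ does not depend on $A$. The induction closes if $A\ge2C'$ and
$A^2\eps\le1$. The second bound follows from the mean value theorem, which gives
$\|\partial^j\phi_n\|\le[\partial^{j-1}\phi_n]+[\partial^j\phi_n]$.
\end{proof}

\begin{lem}\label{lem:expansion}
Let $\psi_n:=\phi_n(\cdot,y_0)$, $a:=\psi_n'(z)$ and $b:=\psi_n''(z)$. Write
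$\approx$ for equality up to $O(\eps k^{-3/2})$. There are functions
$\chi_1,\chi_2,\chi_3$ on $E$ and constants $c_1,c_2$, which depend only on the
market and on $p$, such that for $k\ge1$ and $|s|\le L$,
\begin{align}
\phi_n(z+s,y)-\psi_n(z)&\approx a\big(s+\chi_1(y)\big)
+b\big(\tfrac{s^2}2+s\chi_1(y)+\chi_2(y)\big)+a^2\chi_3(y),\label{eq:profile}\\
\psi_{n+1}(z)-\psi_n(z)&\approx\hat ga+c_1b+c_2a^2,\qquad
\psi_{n+1}'(z)\approx a+\hat gb,\qquad\psi_{n+1}''(z)\approx b.\label{eq:evolution}
\end{align}
Moreover,
\begin{equation}\label{eq:energy}
\phi_{n+1}^2(z,y)\le K_\infty(\phi_n^2)(z,y)-ca^2+C\eps^2k^{-3/2}.
\end{equation}
If $E$ is a single point and $m=0$, then with $K=K_\infty$,
\begin{equation}\label{eq:linearization}
\|\partial\phi_n-\partial K^n\phi_0\|\le C\eps^{3/2}n^{-1/2},\qquad n\ge1 .
\end{equation}
\end{lem}

\begin{proof}
By (H1), $H_n$ and $DH_n$ may be replaced by $H_\infty$ and $DH_\infty$ at a cost
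of $O(\eps e^{-cn})$. Fix $z$, and let
$\vartheta_n:=\phi_n(z,\cdot)-\psi_n(z)$ and
$\vartheta_n':=\partial\phi_n(z,\cdot)-a$. Let $\hat P$ be the transition matrix
of the state under $K_\infty$, and $m_1(y)$ the mean of the step $s$. The entries
of $\hat P$ are positive, which has two consequences.
\begin{itemize}
\item For each vector $v$, the equation $\chi=\hat P\chi+v-\bar v$ has a solution
with $\chi(y_0)=0$, where $\bar v$ is the stationary mean of $v$.
\item If the vectors $e_n=O(\eps)$ vanish at $y_0$, and
$e_{n+1}=\hat Pe_n+O(\eps k^{-\alpha})$ modulo constant vectors, then
$e_n=O(\eps k^{-\alpha})$. We call this the contraction argument.
\end{itemize}

\smallskip\noindent\underline{Step 1: derivatives.}
Differentiate \eqref{eq:recursion} twice and use (H2) and \eqref{eq:decay}. This
gives $\partial^2\phi_{n+1}(z,y)\approx b$. Next, note that
$\partial\phi_n(z+s,y')-a\approx\vartheta_n'(y')+sb$. Differentiating
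\eqref{eq:recursion} once, we get
\[
\partial\phi_{n+1}(z,\cdot)-a\approx\hat P\vartheta_n'+m_1b .
\]
Let $\chi_1=\hat P\chi_1+m_1-\hat g$ with $\chi_1(y_0)=0$. The contraction
argument for $e_n=\vartheta_n'-b\chi_1$ gives $\vartheta_n'\approx b\chi_1$.
Evaluating the last display at $y_0$ gives $\psi_{n+1}'(z)\approx a+\hat gb$.

\smallskip\noindent\underline{Step 2: values.}
By Taylor's formula and Step 1,
\begin{equation}\label{eq:taylor}
\phi_n(z+s,y')-\psi_n(z)\approx\vartheta_n(y')+sa
+b\big(s\chi_1(y')+\tfrac{s^2}2\big).
\end{equation}
Let $m_2(y):=K_{\infty,y}(s\chi_1+s^2/2)$. Expanding $H_\infty$ to second order,
\begin{equation}\label{eq:values}
\phi_{n+1}(z,y)-\psi_n(z)\approx\hat P\vartheta_n(y)+m_1(y)a+m_2(y)b
+\tfrac12D^2H_{\infty,y}(0)[\vartheta_n+sa]^2 .
\end{equation}
The contraction argument with $\alpha=1$ gives
$\vartheta_n=a\chi_1+O(\eps/k)$. Hence the last term in \eqref{eq:values} is
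$\approx m_3(y)a^2$, where $m_3(y):=\frac12D^2H_{\infty,y}(0)[\chi_1+s]^2$.
Choose $\chi_2,\chi_3$ vanishing at $y_0$, and constants $c_1,c_2$, such that
\[
\chi_2=\hat P\chi_2+m_2-\hat g\chi_1-c_1,\qquad \chi_3=\hat P\chi_3+m_3-c_2 .
\]
By Step 1 and \eqref{eq:values}, the vector
$e_n=\vartheta_n-a\chi_1-b\chi_2-a^2\chi_3$ satisfies
$e_{n+1}\approx\hat Pe_n$ modulo constants. Thus $e_n\approx0$. Now
\eqref{eq:taylor} gives \eqref{eq:profile}, and \eqref{eq:values} at $y_0$
completes \eqref{eq:evolution}.

\smallskip\noindent\underline{Step 3: energy.}
Let $N:=\phi_{n+1}-K_\infty\phi_n$. By \eqref{eq:profile} and (H1),
\begin{equation}\label{eq:N}
|N(z,y)|\le Ca^2+C\eps^2k^{-2}+C\eps e^{-cn},
\end{equation}
and the last term is absent if $E$ is a single point. Under $K_{\infty,y}$, the
variable $s+\chi_1(y')$ has a density. So, by \eqref{eq:profile}, the variance of
$\phi_n^z$ is at least $ca^2-C\eps^2k^{-2}$. Also,
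$\phi_{n+1}^2\le(K_\infty\phi_n)^2+C\eps|N|$. For small $\eps$, these bounds give
\eqref{eq:energy}.

If $E$ is a single point, iterating \eqref{eq:energy} gives
$\sum_{i=1}^{n-1}K^{n-1-i}(\psi_i')^2\le C\eps^2$. The nonlinear term of the first
step is $O(\eps^2)$, so \eqref{eq:N} gives $\|\phi_n-K^n\phi_0\|\le C\eps^2$. The
second derivatives of $\phi_n$ and $K^n\phi_0$ are $O(\eps/n)$, by
Lemmas~\ref{lem:decay} and~\ref{lem:linear}. Landau's inequality
$\|F'\|^2\le2\|F\|\|F''\|$ now yields \eqref{eq:linearization}.
\end{proof}

We now return to a given utility. If $p<0$, then $U(\infty)$ is finite, and we
normalize it to zero. Wherever the ratio is positive, define the reduced value
function
\[
\phi_n(z,y):=\log\frac{u_n(e^z,y)}{u^0_n(e^z,y)},\qquad
\psi_n:=\phi_n(\cdot,y_0).
\]
Near $\pi_n(y)$, the objective in \eqref{eq:bellman} equals
$u^0_{n+1}(e^z,y)J_{n,y}(\pi,\phi_n^z)$. A strict local maximum of a concave
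function is its unique global maximum. Hence, whenever $\|\phi_n^z\|$ is small,
\begin{equation}\label{eq:feedback}
\phi_{n+1}(z,y)=H_{n,y}(\phi_n^z),\quad\text{and the optimal portfolio is }
\Gamma_{n,y}(\phi_n^z).
\end{equation}

\begin{lem}\label{lem:local}
Fix $\delta>0$. There are constants $C_0,c_0>0$ such that, with
\[
\eps_T:=C_0\Big(\sup_{x\ge e^{\delta T/8}}|\fR(x)-1|+e^{-c_0T}\Big),\qquad
\cD_T:=\{(n,z):0\le n\le T,\ z+\rho n\ge\delta T\},
\]
the following holds for large $T$ and all $(n,z)\in\cD_T$. First,
$\|\phi_n^z\|\le\eps_T$ and \eqref{eq:feedback} holds. Second, if $n\ge1$, then
\eqref{eq:decay}--\eqref{eq:energy} hold at $(n,z)$, with $\eps=\eps_T$ and
$k=n$. Here the seminorms and norms are taken over $[z-L,z+L]\times E$, and the
constants may depend on $\delta$.
\end{lem}

\begin{proof}
We first bound $\phi_n(z,y)$ when $z+\rho n\ge\delta T/2$. Let
$M=e^{\delta T/4}$, and let $\gamma:=\sup_{x\ge M}|\log(pU(x)/x^p)|$. Integrate
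$U'$ over $[x,\infty)$ if $p<0$, and over $[\sqrt M,x]$ if $p>0$. This gives
\[
\gamma\le C\Big(\sup_{x\ge\sqrt M}|\fR(x)-1|+M^{-|p|/2}\Big).
\]
A safe investment of $e^z/M$ pays at least $M$ after $n$ periods. Making this
investment, and following the isoelastic strategy with the remaining capital,
gives
\[
u_n(e^z,y)\ge e^{-\gamma\operatorname{sign}p}\,(1-1/M)^p\,u^0_n(e^z,y).
\]
Conversely, adding this safe payoff to any terminal wealth raises its utility,
lifts it above $M$, and raises its cost by the factor $1+1/M$. Therefore
\[
u_n(e^z,y)\le e^{\gamma\operatorname{sign}p}\,(1+1/M)^p\,u^0_n(e^z,y).
\]
Thus $|\phi_n(z,y)|\le\gamma+2|p|/M\le\eps_T$, which proves the first claim.

For the second, let $k=\min(n,\lfloor\delta T/(5L)\rfloor)$ and $m=n-k$. For large
$T$, every $(i,z')$ with $i\ge m$ and $|z'-z|\le L(k+3)$ satisfies
$z'+\rho i\ge\delta T/2$. Extend $\phi_m$ continuously from this interval to the
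line, keeping the bound $\eps_T$, and solve \eqref{eq:recursion}. Each step has
range $L$. So, by \eqref{eq:feedback}, the solution agrees with the reduced value
function on $[z-2L,z+2L]$ at times $n$ and $n+1$. Since $k\ge cn$, the claim
follows from Lemmas~\ref{lem:decay} and~\ref{lem:expansion}.
\end{proof}

\subsection{The wealth ratio along physical paths}

Fix $\delta>0$ and a large $T$, and let $\eps=\eps_T$. Put $Z_t:=\log X^{1,T}_t$
and $\Xi_t:=(Y_t,\xi_{t+1},Y_{t+1})$, and define
\[
\tau:=T\wedge\min\{t:Z_t+\rho(T-t)<2\delta T\}.
\]
We always take $2\delta<\rho$, so that $\tau\ge1$. For $t\le\tau$, let
\[
a_t:=\psi_{T-t}'(Z_t),\qquad b_t:=\psi_{T-t}''(Z_t),\qquad
V_t:=\sum_{u<t}a_u^2,
\]
with the convention $a_T=b_T=0$. Before $\tau$, the steps of $Z$ are bounded by
$L$, so all the points used below lie in $\cD_T$. In particular, for $t<\tau$,
\begin{equation}\label{eq:ab}
|a_t|\le C\eps(T-t)^{-1/2},\qquad |b_t|\le C\eps(T-t)^{-1}.
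\end{equation}

\begin{prop}\label{prop:path}
There are a constant $\kappa$ and bounded functions $\eta,\zeta$, which depend
only on the market and on $p$, such that $\expec_y[\zeta(\Xi_0)]=0$ and, for
$t\le\tau$,
\begin{align}
\log r^T_t&=\kappa V_t+\sum_{u<t}a_u\zeta(\Xi_u)+R_t,\qquad
\expec\Big[\max_{t\le\tau}R_t^2\Big]\le C\eps^2,\label{eq:logr}\\
[\Pi^T,\Pi^T]_t&=\sum_{u<t}a_u^2\eta(\Xi_u)^2+O(\eps^2).\label{eq:bracket}
\end{align}
If $E$ is a single point, then $\expec[\eta(\Xi_0)^2]>0$ and
$\expec[\zeta(\Xi_0)^2]>0$.
\end{prop}

\begin{proof}
\noindent\underline{Step 1: increments.}
In this proof, $\approx$ means equality up to $O(\eps(T-t)^{-3/2})$. The letters
$F_i$ denote bounded functions of $\Xi_t$ that depend only on the market and on
$p$. Let $t<\tau$ and $n=T-t-1\ge1$. By \eqref{eq:evolution},
\[
\psi_n'(Z_t)\approx a_t-\hat gb_t,\qquad\psi_n''(Z_t)\approx b_t,\qquad
\psi_n'(Z_t)^2\approx a_t^2 .
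\]
Insert \eqref{eq:profile} in the optimal portfolio \eqref{eq:feedback}. Expand
$\Gamma$ and $G$ to second order, using (H1) and (H2). The result is
\begin{equation}\label{eq:inc1}
\log r^T_{t+1}-\log r^T_t\approx a_t\eta(\Xi_t)+b_tF_1+a_t^2F_2,
\end{equation}
where
\[
\eta(y,x,y'):=\frac{\beta(y)\cdot x}{1+\hat\pi(y)\cdot x},\qquad
\beta(y):=D\Gamma_{\infty,y}(0)[s+\chi_1].
\]
Also, $Z_{t+1}-Z_t=\hat G_t+O(e^{-cn})+\log r^T_{t+1}-\log r^T_t$. Taylor's
formula for $\psi_n$ at $Z_t$, together with \eqref{eq:decay} and
\eqref{eq:evolution}, then gives
\begin{align}
\psi_{T-t-1}(Z_{t+1})-\psi_{T-t}(Z_t)
&\approx a_t(\hat G_t-\hat g)+b_tF_3+a_t^2F_4,\label{eq:inc2}\\
a_{t+1}-a_t\approx b_t(\hat G_t-\hat g),\qquad &b_{t+1}\approx b_t,\qquad
a_{t+1}^2\approx a_t^2 .\label{eq:inc3}
\end{align}
These relations also hold for $t=T-1$, when every term is $O(\eps)$. By
\eqref{eq:inc1}, $r^T_{t+1}/r^T_t-1=a_t\eta(\Xi_t)+O(\eps/(T-t))$. Squaring and
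summing proves \eqref{eq:bracket}.

\smallskip\noindent\underline{Step 2: averaging.}
Write $A\equiv B$ if $\max_{t\le\tau}|A_t-B_t|$ is $O(\eps)$ in $L^2(\prob)$. All
sums run over $u<t$. The errors in Step 1 have sums $\equiv0$.

For a bounded function $F$, let $\bar F$ be the stationary mean of $F(\Xi_t)$
under $\prob$. Solving the Poisson equation of the chain $Y$ gives a function $h$
such that
\[
F(\Xi_u)=\bar F+F^\sharp(\Xi_u)+h(Y_u)-h(Y_{u+1}),\qquad
\expec_y[F^\sharp(\Xi_0)]=0 .
\]
For $x_u$ equal to $a_u$, $b_u$ or $a_u^2$, summation by parts yields
\begin{equation}\label{eq:parts}
\sum x_uF\equiv\bar F\sum x_u+\sum x_uF^\sharp+\sum(x_{u+1}-x_u)h(Y_{u+1}).
\end{equation}
For $x_u=b_u$ or $a_u^2$, the last two sums are $\equiv0$, by \eqref{eq:ab},
Doob's inequality and \eqref{eq:inc3}. Thus
\[
\sum a_u^2F\equiv\bar FV,\qquad\sum b_uF\equiv\bar F\sum b_u .
\]
The first relation in \eqref{eq:inc3} telescopes, so
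$0\equiv(g-\hat g)\sum b_u$. Since $g\ne\hat g$, it follows that
$\sum b_uF\equiv0$ for every $F$. By \eqref{eq:inc3} again, the last sum in
\eqref{eq:parts} is therefore $\equiv0$ for $x_u=a_u$ as well.

The left side of \eqref{eq:inc2} also telescopes, and $\psi$ is $O(\eps)$. Summing
\eqref{eq:inc2} and \eqref{eq:inc1}, we obtain
\[
0\equiv(g-\hat g)\sum a_u+\sum a_u\hat G^\sharp+\bar F_4V,\qquad
\log r^T\equiv\bar\eta\sum a_u+\sum a_u\eta^\sharp+\bar F_2V .
\]
Eliminating $\sum a_u$ proves \eqref{eq:logr}, with
\[
\alpha:=\frac{\bar\eta}{g-\hat g},\qquad
\zeta:=\eta^\sharp-\alpha\hat G^\sharp,\qquad
\kappa:=\bar F_2-\alpha\bar F_4 .
\]

\smallskip\noindent\underline{Step 3: nondegeneracy.}
Let $E$ be a single point. For small $\lambda$, the portfolio
$\pi=\Gamma_\infty(\lambda s)$ solves
$\expec[(1+\pi\cdot\xi_1)^{p+\lambda-1}\xi_1]=0$. Differentiate at $\lambda=0$ and
multiply by $\hat\pi$. With $W=1+\hat\pi\cdot\xi_1$, this gives
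\[
(1-p)\,\expec\big[W^{p-2}(\hat\pi\cdot\xi_1)(\beta\cdot\xi_1)\big]
=\expec\big[W^{p-1}(W-1)\log W\big]>0 .
\]
Hence $\beta\neq0$ and $\expec[\eta^2]>0$.

Suppose that $\zeta=0$ almost surely. Since $\xi_1$ has a continuous density,
there is a constant $\alpha'$ such that
\[
\beta\cdot x=(1+\hat\pi\cdot x)\big(\alpha\log(1+\hat\pi\cdot x)+\alpha'\big)
\]
on an open set. The left side is affine along the direction $\hat\pi$, so
$\alpha=0$. Comparing coefficients then gives $\alpha'=0$ and $\beta=0$, a
contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

Let $\hat Z_t:=\sum_{u<t}\hat G_u$, which does not depend on $T$. By
Lemma~\ref{lem:longrun}, $|\log X^{0,T}_t-\hat Z_t|\le C$. The law of large
numbers then gives
\begin{equation}\label{eq:lln}
\max_{t\le T}|\log X^{0,T}_t-gt|/T\to0\quad\text{in probability.}
\end{equation}
In part a), let $\theta<\theta^*$. In parts b) and c), let $\theta=1$. In every
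case we can fix $\delta>0$ with $4\delta\le\min(\rho,\,g\theta+\rho(1-\theta))$.
Define
\[
\tau':=\tau\wedge\lfloor\theta T\rfloor\wedge\min\{t:|\log r^T_t|>1\}.
\]
It suffices to show that $\expec[V_{\tau'}]\to0$. Indeed,
Proposition~\ref{prop:path} and Doob's inequality then show that
$\max_{t\le\tau'}|\log r^T_t|$ and $[\Pi^T,\Pi^T]_{\tau'}$ tend to zero in
probability. By \eqref{eq:lln}, $Z_{\tau'}+\rho(T-\tau')\ge3\delta T$ with
probability tending to one. So $\tau'=\lfloor\theta T\rfloor$ with probability
tending to one.

\smallskip\noindent\underline{Part a).}
By \eqref{eq:ab}, $V_{\tau'}\le C\eps_T^2\sum_{u<\theta T}(T-u)^{-1}\le C\eps_T^2$,
which tends to zero.

\smallskip\noindent\underline{Part c).}
By \eqref{eq:ab}, $V_{\tau'}\le C\eps_T^2\log T$. Condition \eqref{eq:loglog}
gives $\eps_T^2=o(1/\log T)$.

\smallskip\noindent\underline{Part b).}
Fix a large $N$, and apply Lemma~\ref{lem:local} with $2N$ and $\delta/2$ in place
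of $T$ and $\delta$. Its conclusions hold for $n\le2N$ and
$z\in I_n:=[\delta N-\rho n,\,3LN]$, with a bound $\bar\eps_N$ that tends to zero.
Let $\hat\mu$ be the invariant law of $\hat P$, and set
\[
\mathcal E_n:=\sum_y\hat\mu(y)\int_{I_n}\phi_n^2(z,y)\,dz\le C\bar\eps_N^2N .
\]
Integrate \eqref{eq:energy} over $I_n\times E$ against $dz\otimes\hat\mu$. This
measure is invariant for $K_\infty$ on the whole line, and moving the endpoints of
$I_n$ by at most $L$ costs $O(\bar\eps_N^2)$. Therefore
\[
c\int_{I_n}(\psi_n')^2\le\mathcal E_n-\mathcal E_{n+1}
+C\bar\eps_N^2(1+Nn^{-3/2}).
\]
Summing over $n$,
\begin{equation}\label{eq:totalenergy}
\sum_{n=1}^{2N}\int_{I_n}(\psi_n')^2\le C\bar\eps_N^2N .
\end{equation}

Let $N\le T\le2N$, $t<\tau'$ and $n=T-t$. Then $[Z_t,Z_t+1]\subset I_n$, and
$|Z_t-\hat Z_t|\le C_1-1$ for some constant $C_1$. By \eqref{eq:decay},
\[
a_t^2\le2\int_{I_n}\psi_n'(z)^2\,1_{\{|z-\hat Z_t|\le C_1\}}\,dz
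+C\bar\eps_N^2n^{-2}.
\]
By the strong Markov property at the first visit to $[z-C_1,z+C_1]$,
\[
\sup_z\sum_{t\ge0}\prob(|z-\hat Z_t|\le C_1)
\le\max_y\sum_{t\ge0}\prob_y(|\hat Z_t|\le2C_1)<\infty .
\]
The last sum is finite by Azuma's inequality, because $g>0$ and $\hat Z_t-gt$ is
within a constant of a martingale with bounded steps. For fixed $n$, distinct
horizons $T$ correspond to distinct times $t$. So \eqref{eq:totalenergy} gives
\[
\sum_{T=N}^{2N}\expec[V_{\tau'}]\le C\bar\eps_N^2N .
\]
Hence at most $C\bar\eps_NN$ horizons in $[N,2N]$ have
$\expec[V_{\tau'}]>\bar\eps_N$. Remove these horizons for $N=2^j$, $j\to\infty$.
The remaining set has density one, and $\expec[V_{\tau'}]\to0$ along it.

\smallskip\noindent\underline{Part d).}
Here $0<p<1$. Let $U(x)=x^p/p$ for $x\ge1$, and
$U'(x)=x^{p-1}+(e^{1/x}-e)^2$ for $x<1$. This is a utility, and
$U(x)\le-e^{1/x}$ for small $x$. Let $t=\lfloor\theta T\rfloor$, choose
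$\delta>0$ with $g\theta+\rho(1-\theta)<-2\delta$, and set
\[
A:=\{X^{1,T}_te^{\rho(T-t)}\le e^{-\delta T}\}.
\]
By Assumption~\ref{ass:market} and compactness of the unit sphere,
$\prob_y(\pi\cdot\xi_1\le0)\ge c$ for all $\pi$ and $y$. So, on $A$, terminal
wealth is at most $e^{-\delta T}$ with conditional probability at least $c^T$.
Wealth never exceeds $C^T$, and comparison with the safe strategy gives
\[
0\le U(e^{\rho T})\le\expec[U(X^{1,T}_T)]\le C^T-c^T\,\prob(A)\exp(e^{\delta T}).
\]
Hence $\prob(A)\to0$. On the other hand, \eqref{eq:lln} gives
$X^{0,T}_te^{\rho(T-t)}\le e^{-2\delta T}$ with probability tending to one. Thus
$\prob(r^T_t\ge e^{\delta T})\to1$.\qed

\section{Proof of the Lower Bounds}\label{sec:lower}

Proposition~\ref{prop:path} reduces the task to making $V$ large. With $n$ periods
left, the investor averages the utility over a range of log wealth of width
$\sqrt n$. Along a physical path, this range lies at a distance of about
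$|\hat g-g|n$ from $gT$. We therefore perturb the utility by a wave whose
wavelength at distance $w$ from $gT$ is of order $\sqrt w$.

\subsection{An oscillating perturbation}

Let $g>0$ and $\hat g\neq g$. Put $v:=|\hat g-g|$ and
$\varsigma:=\operatorname{sign}(\hat g-g)$. Take integers $T_k\uparrow\infty$ and
amplitudes $\epsilon_k\downarrow0$, with $\epsilon_k^2\log T_k$ bounded away from
zero. Passing to a subsequence, we may assume that $\epsilon_1$ is as small, and
that $T_1$ and all the ratios $T_{k+1}/T_k$ are as large, as needed. We write $T$
for $T_k$ and $\epsilon$ for $\epsilon_k$.

Choose smooth cutoffs $0\le\varphi_k\le1$, supported in $[T^{3/4},gT/2]$, equal to
one on $[2T^{3/4},gT/4]$, and with $|\varphi_k'|+|\varphi_k''|\le CT^{-3/4}$.
Define
\[
\Phi_k(z):=\epsilon_k\,\varphi_k(w)\sin(2\sqrt w),\quad
w=\varsigma(z-gT_k),\qquad \Phi:=\sum_k\Phi_k .
\]
The function $\Phi_k$ is supported in $[gT/2,3gT/2]$. We have $\Phi=\Phi_k$ on
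$[gT/4,2gT]$, and
\begin{equation}\label{eq:Phi}
\|\Phi_k\|\le\epsilon,\qquad\|\Phi_k'\|+\|\Phi_k''\|\le C\epsilon T^{-3/8}.
\end{equation}
Call a path $(Z_t)_{t\le T}$ \emph{regular} if $|Z_t-gt|\le T^{3/5}$ for all $t$,
and $|Z_t-Z_u-g(t-u)|\le T^{1/3}$ whenever $|t-u|\le T^{3/5}$.

\begin{lem}\label{lem:chirp}
Let $S$ be a random walk with bounded steps, or a Brownian motion, with mean
$\hat g$ and variance $\hat\sigma^2>0$ per unit of time. Fix
$0<\delta_0\le\min(1,g/(8v))$, and let $n_k\ge4T^{3/4}/v$ satisfy
$T/n_k\to\infty$. Then, uniformly over deterministic regular paths,
\[
\sum_{n_k\le n\le\delta_0T}\big(\expec[\Phi_k'(Z_{T-n}+S_n)]\big)^2
=(\lambda+o(1))\,\epsilon^2\log\frac T{n_k},\qquad
\lambda:=\frac{e^{-\hat\sigma^2/v}}{2v}.
\]
The same holds with $\Phi$ in place of $\Phi_k$. In the Brownian case, it also
holds with an integral in place of the sum.
\end{lem}

\begin{proof}
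Set $w_n:=\varsigma(Z_{T-n}+\hat gn-gT)=vn+O(T^{3/5})$ and
$W_n:=\varsigma(S_n-\hat gn)$. The event $|W_n|>n^{3/5}$ has probability at most
$Ce^{-cn^{1/5}}$, so it contributes $o(\epsilon n^{-1/2})$ to the expectation.
Outside this event, $w_n+W_n$ lies where $\varphi_k=1$, and
\[
2\sqrt{w_n+W_n}=2\sqrt{w_n}+W_n/\sqrt{vn}+o(1),
\]
because $n\ge cT^{3/4}$. The central limit theorem for $W_n/\sqrt n$ gives,
uniformly in $n$,
\[
\expec[\Phi_k'(Z_{T-n}+S_n)]=\frac{\varsigma\epsilon}{\sqrt{vn}}
\Big(e^{-\hat\sigma^2/(2v)}\cos(2\sqrt{w_n})+o(1)\Big),
\]
and likewise for $\Phi$. The square of this expression is
$\lambda\epsilon^2(1+\cos(4\sqrt{w_n})+o(1))/n$.

It remains to show that the cosine averages out. Split the range of $n$ into
consecutive blocks of the form $[m,m+m^{3/5})$. On such a block, regularity gives
$w_n=w_m+v(n-m)+O(T^{1/3})$. Since $\sqrt{w_m}\ge T^{3/8}$,
\[
4\sqrt{w_n}=4\sqrt{w_m}+2v(n-m)/\sqrt{w_m}+o(1).
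\]
The phase is thus linear up to $o(1)$, with a frequency of order $m^{-1/2}$. The
sum of the cosines over the block is $O(m^{1/2})+o(m^{3/5})=o(m^{3/5})$, and
$1/n=(1+o(1))/m$ on the block. A final incomplete block contributes $O(1)$. Hence
$\sum\cos(4\sqrt{w_n})/n=o(\log(T/n_k))$, and the same argument applies to the
integral.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

Define the utility by
\[
U(e^z):=\frac1p\,e^{pz+\Phi(z)},
\]
so that $\phi_0=\Phi$. At $x=e^z$,
\[
\fR(x)=e^{\Phi}\Big(1+\frac{\Phi'}p\Big),\qquad
-\frac{xU''(x)}{U'(x)}=1-p-\Phi'-\frac{\Phi''}{p+\Phi'} .
\]
By \eqref{eq:Phi}, $U$ is a smooth utility whose relative risk aversion tends to
$1-p$. Moreover, $|\fR-1|\le2\epsilon_k$ when $z$ lies in the support of $\Phi_k$,
and $\fR=1$ outside these supports.

Let $t_k\le T_k$ be integers with $t_k/T_k\to1$, and put
\[
n_k:=\max(T_k-t_k+1,\ 4T_k^{3/4}/v),\qquad B_k:=\log(T_k/n_k)\to\infty,\qquad
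q_k:=\lambda\epsilon_k^2B_k .
\]
Here $\lambda$ is the constant of Lemma~\ref{lem:chirp} for the random walk with
step law $K=K_\infty$. The parameters will be chosen in Step 4 so that $q_k$ is
bounded away from zero.

\smallskip\noindent\underline{Step 1: the optimal path is regular.}
Take $\delta=\min(\rho,g)/4$. For a sparse sequence, the supports of
$\Phi_1,\dots,\Phi_{k-1}$ lie below $\delta T/8$. The bound in
Lemma~\ref{lem:local} then satisfies $\eps_T\le C\epsilon$. By \eqref{eq:ab} and
\eqref{eq:logr}, $\expec[\max_{t\le\tau}|\log r^T_t|]\le C\log T$. Also,
$\log X^{0,T}$ is a random walk with bounded steps of mean $g$. By Markov's and
Hoeffding's inequalities, with probability tending to one, $\tau=T$ and the path
$Z=\log X^{0,T}+\log r^T$ is regular. In particular, both terminal wealths
diverge.

\smallskip\noindent\underline{Step 2: $V_{t_k\wedge\tau}/q_k\to1$ in probability.}
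Work on the event of Step 1. Fix $\delta_0$ as in Lemma~\ref{lem:chirp}, with
$\delta_0(g+L)\le g/2$. The terms of $V_{t_k}$ correspond to $T-t_k<n\le T$, where
$n=T-t$. By \eqref{eq:ab}, those with $n>\delta_0T$ add up to $O(\epsilon^2)$.

For $n\le\delta_0T$, the interval $[Z_t-L(n+1),Z_t+L(n+1)]$ lies in
$[gT/4,2gT]$, where $\phi_0=\Phi_k$. So, near $Z_t$, the function $\psi_n$ equals
the solution of \eqref{eq:recursion} started from $\Phi_k$. By
\eqref{eq:linearization},
\[
a_t=(K^n\Phi_k')(Z_t)+O(\epsilon^{3/2}n^{-1/2}).
\]
Since $\sum_{T-t_k<n\le T}1/n\le CB_k$, the squares of the errors add up to
$O(\epsilon^3B_k)=o(q_k)$. By \eqref{eq:Phi}, the squares of the main terms with
$n<4T^{3/4}/v$ add up to $O(\epsilon^2)=o(q_k)$. By Lemma~\ref{lem:chirp}, the
squares of the remaining main terms add up to $(1+o(1))q_k$. The triangle
inequality in $\ell^2$ proves the claim.

\smallskip\noindent\underline{Step 3: limits.}
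Let $\sigma^2:=\expec[\zeta^2]$, which is positive by
Proposition~\ref{prop:path}. Consider the martingale
$q_k^{-1/2}\sum_{u<t\wedge\tau}a_u\zeta(\Xi_u)$ for $t\le t_k$. Its increments are
bounded by $C\epsilon/\sqrt{q_k}\to0$. Its conditional variances add up to
$\sigma^2V_{t_k\wedge\tau}/q_k$, which tends to $\sigma^2$ in probability. Under
these two conditions, the martingale central limit theorem
\citep[Corollary~3.1 and the remarks after it]{HH} shows that its terminal value
is asymptotically normal, with mean zero and variance $\sigma^2$. By
\eqref{eq:logr},
\begin{equation}\label{eq:limit}
\log r^T_{t_k}=\kappa q_k(1+o_\prob(1))+\sigma\sqrt{q_k}\,\mathcal N_k+o_\prob(1),
\end{equation}
where $\mathcal N_k$ converges in law to a standard normal variable.

Next, $\sum_{u<t\wedge\tau}a_u^2(\eta(\Xi_u)^2-\expec[\eta^2])$ is a martingale
with variance $O(\epsilon^4)$. So \eqref{eq:bracket} gives
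\[
[\Pi^T,\Pi^T]_{t_k}/q_k\to\expec[\eta^2]>0\quad\text{in probability.}
\]
If $q_k\to q\in(0,\infty)$, the bracket has a positive limit, and
$\log r^T_{t_k}$ converges in law to a normal variable with mean $\kappa q$ and
variance $\sigma^2q$. If $q_k\to\infty$, the bracket diverges. So does
$|\log r^T_{t_k}|$, because in \eqref{eq:limit} the first term dominates if
$\kappa\ne0$, and the second if $\kappa=0$.

\smallskip\noindent\underline{Step 4: choice of parameters.}
For a) and b), choose $x_k\to\infty$ such that
$\omega(x_k)\sqrt{\log\log x_k}\to\|\omega\|_*$. Let
$t_k=T_k=\lfloor(\log x_k)/(2g)\rfloor$, so that $B_k\sim\frac14\log\log x_k$. The
support of $\Phi_k$ lies below $\log x_k$. Hence $|\fR-1|\le\omega$ as soon as
$\epsilon_k\le\omega(x_k)/2$. For a), take
$\epsilon_k=\min(\omega(x_k)/2,(\log T_k)^{-1/2})$, so that $q_k$ has a positive
finite limit. For b), take $\epsilon_k=\omega(x_k)/2$, so that $q_k\to\infty$.

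For c), choose $T_k$ with $t(T_k)/T_k\to1$. Let $t_k=t(T_k)$ and
$\epsilon_k=B_k^{-1/4}$, so that $q_k\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:complete}}

Let $m_T$ be the state price density, and let $I:=(U')^{-1}$. In a complete
market, $X^{1,T}_T=I(y_1m_T)$ and $X^{0,T}_T=(y_0m_T)^{1/(p-1)}$ for suitable
multipliers $y_0,y_1>0$, and both payoffs have price one. By
Assumption~\ref{ass:utility}, for each $\nu>0$ there is $C_\nu$ such that
$|I(y)-y^{1/(p-1)}|\le\nu y^{1/(p-1)}+C_\nu$ for all $y>0$. With
$c_T:=(y_1/y_0)^{1/(p-1)}$,
\begin{equation}\label{eq:complete}
|X^{1,T}_T-c_TX^{0,T}_T|\le\nu c_TX^{0,T}_T+C_\nu .
\end{equation}
Let $\underline S_T\to\infty$ be the deterministic lower bound on the safe asset.
Taking prices in \eqref{eq:complete} gives
$|1-c_T|\le\nu c_T+C_\nu/\underline S_T$. Hence $c_T\to1$.

\smallskip\noindent\underline{Part a).}
For $p<0$, comparison with the safe strategy gives
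$\expec[(X^{0,T}_T)^p]\le\underline S_T^{\,p}\to0$. So $X^{0,T}_T\to\infty$ in
probability. Dividing \eqref{eq:complete} by $X^{0,T}_T$ proves the claim.

\smallskip\noindent\underline{Part b).}
The process $\log X^{0,T}$ is a Brownian motion with volatility
$\hat\sigma=|\varkappa|/(1-p)$. Its drift is $g$ under $\prob$, and
$\hat g=\rho+\hat\sigma^2/2$ under $\prob^T$. Note that
$\hat g-g=p\hat\sigma^2\ne0$. Pricing \eqref{eq:complete} at time $t$ gives
\[
|r^T_t-c_T|\le\nu c_T+\frac{C_\nu}{X^{0,T}_te^{\rho(T-t)}} .
\]
Since $g$ and $\rho$ are positive, the infimum of the denominator over $t\le T$
diverges in probability. Thus $\sup_{t\le T}|r^T_t-1|\to0$ in probability.

For the counterexample, define the utility through
\[
I(y):=x\big(1+\Phi(\log x)\big),\qquad x=y^{1/(p-1)} .
\]
By \eqref{eq:Phi}, $x\mapsto x(1+\Phi(\log x))$ is an increasing bijection of
$(0,\infty)$, and it is the identity when $\log x$ lies outside the supports of
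the $\Phi_k$. Moreover, $\fR(I(y))=(1+\Phi(\log x))^{1-p}$. Choose $x_k$ and $T_k$
as in Step 4 above, and let $\epsilon_k=c\,\omega(x_k)$ with $c$ small. Then $U$
is a utility with $|\fR-1|\le\omega$.

Let $Z_t:=\log(c_TX^{0,T}_t)$. Let $S$ be a Brownian motion with drift $\hat g$
and volatility $\hat\sigma$, and set $F(n,z):=\expec[\Phi(z+S_n)]$. The ratio
$r^T$ is a $\prob^T$-martingale with terminal value $c_T(1+\Phi(Z_T))$. Hence
$r^T_t=c_T(1+F(T-t,Z_t))$. Since $|F|\le\epsilon_1<1$,
\[
[\Pi^T,\Pi^T]_T=\hat\sigma^2\int_0^T
\Big(\frac{\partial_zF}{1+F}\Big)^2(n,Z_{T-n})\,dn
\ge\frac{\hat\sigma^2}4\int_0^T\partial_zF(n,Z_{T-n})^2\,dn .
\]
Under $\prob$, the path $Z$ is regular with probability tending to one. On this
event, Lemma~\ref{lem:chirp} with $n_k=4T^{3/4}/v$ bounds the right side below by
a positive multiple of $\omega(x_k)^2\log\log x_k$. This quantity tends to
$\|\omega\|_*^2$, which proves both remaining claims.\qed

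\end{document}
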